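# A Short Convergence Proof for Robust Multicategory Support Matrix Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the inexact proximal DC (difference of convex functions) algorithm that Qian, Tran-Dinh, Fu, Zou and Liu [13] designed for robust multicategory support matrix machines. Their overall convergence theorem asserts that, with either of two primal-dual inner solvers, the steps are square summable and the whole sequence converges to a stationary point. We give a short proof of the full theorem, including the analysis of both solvers, from textbook convex analysis. The two solvers turn out to be the greedy and lazy versions of one recursion, so a single energy inequality controls both. This recursion leaves a ball invariant, and the model has only finitely many stationary points. No convergence rate is imported, and no Kurdyka–Łojasiewicz inequality is needed.

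**Keywords** DC algorithm; Lazy projection; Polyhedral function; Primal-dual methods; Support matrix machine

## 1 Introduction

The support matrix machine [8] classifies matrix-valued observations by combining a hinge loss with a spectral elastic net penalty. Qian et al. [13] extended it to several categories and truncated the loss to limit the influence of outliers. They solve the resulting nonconvex problem by a proximal version of the DC algorithm (DCA) [12]. Each convex subproblem receives a prescribed number of iterations of either the Chambolle–Pock method [1] or Tran-Dinh's penalty method [16]. The main guarantee for this procedure is the overall convergence theorem [13, Theorem 2].

The proof in [13] measures inexactness by objective values. It uses an existence theorem, a descent lemma, a Lipschitz lemma, and a separate rate estimate for each solver. One estimate rests on [2, Theorem 4] and [1, Lemma 2], and the other on the proofs of Theorem 2 and Corollary 1 in [16].

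Two steps of that proof also need further argument. First, boundedness of the iterates, on which the inner accuracy depends, is deduced from monotonicity of the objective. The descent lemma gives monotonicity only up to an error. Second, convergence of the whole sequence is inferred from boundedness and vanishing steps. These properties do not suffice, as the sequence $\sin(\log(t+1))$ shows.

Other work on inexact DCA, for example [5, 18], establishes stationarity of cluster points under various error criteria. Convergence of the whole sequence is usually obtained from a Łojasiewicz-type inequality; see [6, 7, 10] for exact methods and [17] for relative errors. We are not aware of a later proof of [13, Theorem 2] itself.

**Our approach and contribution:** We prove all assertions of [13, Theorem 2], for both solvers and any choice of subgradients, from three observations.

1. *The two solvers have a common form.* Apart from stepsizes, they differ only in whether the dual variable is carried forward after or before its projection onto a box. One energy inequality shows that $l$ inner iterations come within distance $O(1/l)$ of the exact solution, which is all the outer loop needs.
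2. *The primal step preserves a fixed ball.* Boundedness therefore requires neither descent nor level sets.
3. *Each sign pattern of the truncation terms contains at most one stationary point.* Vanishing steps then do force convergence.

These observations have the following antecedents. Greedy and lazy projections appear in Zinkevich [19], and a primal-dual method that is lazy in both variables is studied in [15]. Closest to our first observation is Malitsky [9], who rewrote the Chambolle–Pock method as a penalty method in the case of linear equality constraints, where there is no dual projection. Our energy is essentially that of Chambolle and Pock [1] plus a normal cone term. This term is a Euclidean instance of the device used in [4] to treat mirror descent and dual averaging together.

The third observation is related to the finite convergence of exact polyhedral DCA [12] and to the finiteness of directional stationary values proved by Cui and Pang [3]. The way we use it goes back to Ostrowski [11]. The descent and limiting arguments in the outer loop are standard for DCA and also occur in [13].

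**Paper organization:** Section 2 recalls the model and the algorithm. Section 3 proves the theorem, and Section 4 contains closing remarks. The algebra that puts the solvers into their common form is in the appendix.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $[a]_+\triangleq\max\{a,0\}$. For a closed convex set $B$, the projection onto $B$ is $\operatorname{proj}_B$, and the normal cone at $y\in B$ is
$$\mathcal N_B(y)\triangleq\{\nu\mid\langle\nu,y'-y\rangle\le0\ \text{ for all }y'\in B\}.$$
Thus $y=\operatorname{proj}_B(q)$ means $q-y\in\mathcal N_B(y)$. Likewise, $u=\operatorname{prox}_\varphi(q)$ means $q-u\in\partial\varphi(u)$.

Finite convex functions are Lipschitz on bounded sets, obey the subdifferential sum and linear chain rules, and have subdifferentials with closed graph [14, Theorems 10.4, 23.8, 23.9, 24.4]. If $\varphi$ is $\mu$-strongly convex with $\mu\ge0$, then
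$$\langle g-g',x-x'\rangle\ge\mu\|x-x'\|^2\qquad\text{for }g\in\partial\varphi(x),\ g'\in\partial\varphi(x').$$
We use no other outside results.

## 2 Methodology

### 2.1 Review of the Model

We are given matrices $\mathbf X_1,\dots,\mathbf X_N$ with labels $k_i\in\{1,\dots,K\}$. The classes are coded by the vertices $\mathbf w_1,\dots,\mathbf w_K$ of a centered regular simplex in $\mathbb R^{K-1}$. We regard the coefficient matrices $(\mathbf M_1,\dots,\mathbf M_{K-1})$ as one vector $x$. The classifier and the penalty are
$$\mathbf f(\mathbf X)=\big(\langle\mathbf M_j,\mathbf X\rangle\big)_{j=1}^{K-1},\qquad J(x)\triangleq\sum_{j=1}^{K-1}\Big(\tfrac12\|\mathbf M_j\|_F^2+\tau\|\mathbf M_j\|_*\Big),\quad\tau\ge0 .$$

Fix $\lambda>0$, $\gamma\in[0,1]$ and $s\le0$. Number the pairs $(i,k)$ by $r=1,\dots,m$, where $m=NK$, and define vectors $d_r$ and scalars $b_r,\gamma_r$ by
$$\big(\langle d_r,x\rangle,\ b_r,\ \gamma_r\big)\triangleq\begin{cases}\big(-\langle\mathbf f(\mathbf X_i),\mathbf w_k\rangle,\ K-1,\ \gamma/N\big)&\text{if }k=k_i,\\[2pt] \big(\langle\mathbf f(\mathbf X_i),\mathbf w_k\rangle,\ 1,\ (1-\gamma)/N\big)&\text{if }k\ne k_i.\end{cases}$$
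The training problem [13, (5)–(7)] is
$$\min_x\big\{F(x)\triangleq\Phi(x)-\Psi(x)\big\},\tag{1}$$
where
$$\Phi(x)\triangleq\sum_{r=1}^m\gamma_r[\langle d_r,x\rangle+b_r]_++\lambda J(x),\qquad\Psi(x)\triangleq\sum_{r=1}^m\gamma_r[\langle d_r,x\rangle+sb_r]_+ .$$
As in [13, (9)], a point $x$ is *stationary* if $0\in\partial\Phi(x)-\partial\Psi(x)$. The data are taken to be not all zero, since otherwise the stepsizes below are undefined.

### 2.2 Review of the Inexact Proximal DCA

Given $x^t$, a subgradient $g^t\in\partial\Psi(x^t)$ and $\rho_t>0$, the subproblem [13, (15)] is
$$\min_x\Big\{\tfrac1\lambda\big(\Phi(x)-\langle g^t,x\rangle\big)+\tfrac{\rho_t}2\|x-x^t\|^2=P(A_tx)+Q_t(x)\Big\}.\tag{2}$$
Here,
$$A_tx\triangleq\big(\langle d_1,x\rangle,\dots,\langle d_m,x\rangle,\langle g^t,x\rangle\big),\qquad Q_t(x)\triangleq J(x)+\tfrac{\rho_t}2\|x-x^t\|^2,$$
$$P(\xi)\triangleq\max_{y\in B}\langle y,\xi+b\rangle,\qquad B\triangleq\prod_{r=1}^m\Big[0,\frac{\gamma_r}\lambda\Big]\times\Big\{-\frac1\lambda\Big\},\qquad b\triangleq(b_1,\dots,b_m,0).$$
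We denote the unique solution of (2) by $z^t$. Since $\|g^t\|\le\sum_r\gamma_r\|d_r\|$ and some $d_r$ is nonzero,
$$0<\inf_t\|A_t\|\le\sup_t\|A_t\|<\infty,\tag{3}$$
whatever the iterates are. The conjugate $P^*$ equals $-\langle b,\cdot\rangle$ on $B$ and $+\infty$ elsewhere. Hence the dual proximal step of [13] is $\operatorname{prox}_{\sigma P^*}(y)=\operatorname{proj}_B(y+\sigma b)$.

Within one inner loop we drop the index $t$ from $A_t,Q_t,\rho_t,z^t$. We put $\mu\triangleq1+\rho$, so that $Q$ is $\mu$-strongly convex. Both solvers start from $u_0=\hat u_0=\bar u_0=x^t$ and a dual point $y_0$.

The first solver [13, (18)] takes $\sigma_0=\omega_0=c/\|A\|$ with $c=0.999$, and iterates
$$\begin{cases}
y_{l+1}=\operatorname{proj}_B\big(y_l+\sigma_l(A\hat u_l+b)\big),\\
u_{l+1}=\operatorname{prox}_{\omega_lQ}\big(u_l-\omega_lA^\top y_{l+1}\big),\\
\theta_l=(1+2\mu\omega_l)^{-1/2},\quad\omega_{l+1}=\theta_l\omega_l,\quad\sigma_{l+1}=\sigma_l/\theta_l,\\
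\hat u_{l+1}=u_{l+1}+\theta_l(u_{l+1}-u_l),\\
\bar u_{l+1}=\sum_{j=0}^l\sigma_ju_{j+1}\big/\sum_{j=0}^l\sigma_j .
\end{cases}\tag{4}$$
The second [13, (19)] takes $\omega_0=1$ and $\sigma_0=\mu/(2\|A\|^2)$, and iterates
$$\begin{cases}
y_{l+1}=\operatorname{proj}_B\big(y_0+\sigma_l(A\hat u_l+b)\big),\\
u_{l+1}=\operatorname{prox}_{Q/a_l}\big(u_l-A^\top y_{l+1}/a_l\big),\quad\text{with }a_l=\|A\|^2\omega_l\sigma_l,\\
\bar u_{l+1}=(1-\omega_l)\bar u_l+\omega_lu_{l+1},\\
\omega_{l+1}=\frac{\omega_l}2\big(\sqrt{\omega_l^2+4}-\omega_l\big),\quad\sigma_{l+1}=\sigma_l/(1-\omega_{l+1}),\\
\hat u_{l+1}=\bar u_{l+1}+\frac{\omega_{l+1}(1-\omega_l)}{\omega_l}(\bar u_{l+1}-\bar u_l).
\end{cases}\tag{5}$$

**Algorithm 1** ([13], without its stopping test). Choose $x^0$ and $0<\underline\rho\le\bar\rho<\infty$, and set $y^0=0$. For $t=0,1,\dots$:

1. Choose $g^t\in\partial\Psi(x^t)$ and $\rho_t\in[\underline\rho,\bar\rho]$.
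2. Run $n_t\ge1$ iterations of (4) or (5) with $y_0=y^t$.
3. Set $x^{t+1}=\bar u_{n_t}$ and $y^{t+1}=y_{n_t}$.

The rules [13, (22), (23)] fix $\alpha>1$ and round $C_t(t+1)^\alpha$ upward to obtain $n_t$. For (4) they use $C_t^2=(\mu+\|A_t\|)\|A_t\|/\mu\ge\|A_t\|$, and for (5) they use a constant $C_t>1$. By (3), both rules satisfy
$$\sum_{t=0}^\infty\frac1{n_t}<\infty.\tag{6}$$

**Remark 1.** We take the initial stepsizes of (4) from [13, Subsection 3.3.1]. Its averaging weights start at $j=0$, as in [13, Appendix A.2]. The proximal parameter is normalized as in [13, (15)]; the normalization in [13, (12)] only rescales $[\underline\rho,\bar\rho]$.

## 3 Convergence Analysis

### 3.1 The Stationary Points of (1)

**Lemma 1.** *Problem (1) has at most $3^m$ stationary points.*

*Proof.* The set $\partial\Psi(x)$ depends only on the signs of the $m$ numbers $\langle d_r,x\rangle+sb_r$. Let $x,x'$ be stationary points with the same signs. Choose $g\in\partial\Phi(x)\cap\partial\Psi(x)$ and $g'\in\partial\Phi(x')\cap\partial\Psi(x')$. Then also $g\in\partial\Psi(x')$ and $g'\in\partial\Psi(x)$. Strong convexity of $\Phi$ and convexity of $\Psi$ give, respectively,
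$$\lambda\|x-x'\|^2\le\langle g-g',x-x'\rangle\le0 .$$
Hence $x=x'$. □

### 3.2 Solution of the Convex Subproblem

The next lemma rewrites (4) and (5) in common variables. The substitutions are carried out in the appendix.

**Lemma 2.** *Set $(\vartheta,\kappa,a_0)=(0,\ c^2/\|A\|^2,\ \|A\|/c)$ for (4), and $(\vartheta,\kappa,a_0)=(1,\ 1/\|A\|^2,\ \mu/2)$ for (5). In both cases there are numbers $a_l>0$ and vectors $\nu_{l+1}\in\mathcal N_B(y_{l+1})$ such that, with $\nu_0=0$, $p_0=0$ and $p_{l+1}\triangleq a_l(u_{l+1}-u_l)$, we have for all $l\ge0$*
$$y_{l+1}+\nu_{l+1}=y_l+\vartheta\nu_l+\kappa\big[a_l(Au_l+b)+Ap_l\big],\tag{7}$$
$$-p_{l+1}-A^\top y_{l+1}\in\partial Q(u_{l+1}),\tag{8}$$
$$\bar u_{l+1}=\frac{\sum_{j=0}^la_ju_{j+1}}{\sum_{j=0}^la_j},\qquad\frac\mu2a_l\le a_{l+1}^2-a_l^2\le2\mu a_l .\tag{9}$$

The vector $\nu_l$ is the part of the dual point removed by the projection. The greedy scheme (4) discards it, and the lazy scheme (5) keeps it. From now on we use only (7)–(9) and the optimality condition of (2): there is $y^*\in B$ with
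$$Az+b\in\mathcal N_B(y^*),\qquad-A^\top y^*\in\partial Q(z).\tag{10}$$

**Lemma 3.** *Let $D\triangleq\big(a_0^2\|u_0-z\|^2+\kappa^{-1}\|y_0-y^*\|^2\big)^{1/2}$ and $\varepsilon\triangleq\min\{a_0,1/6\}$. For both solvers and all $l\ge1$,*
$$\|\bar u_l-z\|\le\frac{2D}{\varepsilon(l+1)} .$$

*Proof.* Put $v_l\triangleq y_l-y^*$ and $h_l\triangleq v_l+\kappa Ap_l$. We show that
$$E_l\triangleq\kappa a_l^2\|u_l-z\|^2+\|h_l\|^2+2\langle\nu_l,v_l\rangle$$
is nonincreasing. Its last term is nonnegative because $y^*\in B$.

By (8), (10) and strong convexity,
$$\mu\|u_{l+1}-z\|^2+\langle p_{l+1}+A^\top v_{l+1},\,u_{l+1}-z\rangle\le0 .$$
Multiply by $2a_l$, and use the identity
$$2a_l\langle p_{l+1},u_{l+1}-z\rangle=a_l^2\|u_{l+1}-z\|^2-a_l^2\|u_l-z\|^2+\|p_{l+1}\|^2$$
together with $a_{l+1}^2\le a_l^2+2\mu a_l$. This gives
$$a_{l+1}^2\|u_{l+1}-z\|^2+\|p_{l+1}\|^2+2a_l\langle A(u_{l+1}-z),v_{l+1}\rangle\le a_l^2\|u_l-z\|^2.\tag{11}$$

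Next, (7) reads $v_{l+1}+\nu_{l+1}=h_l+\vartheta\nu_l+\kappa a_l(Au_l+b)$. Take its inner product with $2v_{l+1}$. We have $2\langle h_l,v_{l+1}\rangle\le\|h_l\|^2+\|v_{l+1}\|^2$. Since $y_{l+1}\in B$, we also have $\vartheta\langle\nu_l,v_{l+1}\rangle\le\langle\nu_l,v_l\rangle$ and $\langle Az+b,v_{l+1}\rangle\le0$. Hence
$$\|v_{l+1}\|^2+2\langle\nu_{l+1},v_{l+1}\rangle-2\kappa a_l\langle A(u_l-z),v_{l+1}\rangle\le\|h_l\|^2+2\langle\nu_l,v_l\rangle.\tag{12}$$

Add $\kappa$ times (11) to (12). The right-hand side is $E_l$. The left-hand side is at least $E_{l+1}$, because $\kappa\|A\|^2\le1$ implies
$$\|v_{l+1}\|^2+2\kappa\langle Ap_{l+1},v_{l+1}\rangle+\kappa\|p_{l+1}\|^2\ge\|h_{l+1}\|^2 .$$
Thus $E_l\le E_0=\kappa D^2$. As the $a_j$ increase, $a_j\|u_{j+1}-z\|\le D$ for every $j$. By (9),
$$\|\bar u_l-z\|\le\frac{lD}{a_0+\dots+a_{l-1}} .$$
Finally, $a_j\ge\varepsilon(j+1)$ by induction, since (9) and $\mu/2\ge3\varepsilon$ give
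$$a_{j+1}^2\ge\varepsilon^2\big[(j+1)^2+3(j+1)\big]\ge\varepsilon^2(j+2)^2 .$$
The denominator above is therefore at least $\varepsilon l(l+1)/2$. □

### 3.3 The Overall Convergence Guarantee

In view of (6), the following statement contains [13, Theorem 2].

**Theorem 1 (Overall convergence).** *Let $\{x^t\}$ be produced by Algorithm 1, with either inner solver and with iteration counts satisfying (6). Then $\{x^t\}$ is bounded and*
$$\sum_{t=0}^\infty\|x^{t+1}-x^t\|^2<\infty,\qquad\text{so that}\qquad\|x^{t+1}-x^t\|\to0 .$$
*Every cluster point is stationary, and the whole sequence converges to a stationary point of (1).*

*Proof.* *Boundedness.* By (3), we can choose $R\ge\|x^0\|$ such that $\|A_t^\top y\|\le R$ for all $t$ and all $y\in B$. Since $J$ is $1$-strongly convex and $0\in\partial J(0)$, every $\xi\in\partial J(u)$ satisfies $\langle\xi,u\rangle\ge\|u\|^2$. Taking the inner product of (8) with $u_{l+1}$, and of the second inclusion in (10) with $z^t$, we obtain
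$$\|u_{l+1}\|\le\frac{a_l\|u_l\|+\rho_t\|x^t\|+R}{a_l+\rho_t+1},\qquad\|z^t\|\le\frac{\rho_t\|x^t\|+R}{\rho_t+1}.\tag{13}$$
If $\|x^t\|\le R$, then $z^t$, all the $u_l$, and their weighted average $x^{t+1}$ have norm at most $R$. By induction, this holds for every $t$.

*Square summability.* In Lemma 3 we now have $\|u_0-z\|\le2R$ and $y_0,y^*\in B\cup\{0\}$. By (3) and $1\le\mu\le1+\bar\rho$, the numbers $a_0$ and $\kappa$ are bounded above and away from zero, uniformly in $t$. Consequently,
$$e_t\triangleq\|x^{t+1}-z^t\|=O(1/n_t),\qquad\text{and so}\qquad\sum_te_t<\infty .$$
Compare the objective of (2) at $z^t$ and at $x^t$, and use $\Psi(z^t)\ge\Psi(x^t)+\langle g^t,z^t-x^t\rangle$. With $L$ a Lipschitz constant of $F$ on the ball of radius $R$, we get
$$\frac{\lambda\underline\rho}2\|z^t-x^t\|^2\le F(x^t)-F(z^t)\le F(x^t)-F(x^{t+1})+Le_t .$$
Since $F$ is bounded on this ball, summation gives $\sum_t\|z^t-x^t\|^2<\infty$. Together with $\sum_te_t^2<\infty$, this yields $\sum_t\|x^{t+1}-x^t\|^2<\infty$.

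*Cluster points.* The optimality of $z^t$ in (2) means that
$$g^t+\lambda\rho_t(x^t-z^t)\in\partial\Phi(z^t).$$
Let $x^*$ be a cluster point. As $\{g^t\}$ is bounded, there is a subsequence along which $x^t\to x^*$ and $g^t\to g^*$, and then also $z^t\to x^*$. The closed graph property gives $g^*\in\partial\Phi(x^*)\cap\partial\Psi(x^*)$. Hence $x^*$ is stationary.

*Convergence.* Let $S$ be the set of stationary points. The sequence is bounded and its cluster points lie in $S$, so $\operatorname{dist}(x^t,S)\to0$. By Lemma 1, there is $\eta>0$ such that distinct points of $S$ are more than $3\eta$ apart. For all large $t$, both $\operatorname{dist}(x^t,S)$ and $\|x^{t+1}-x^t\|$ are below $\eta$. From then on, the point of $S$ nearest to $x^t$ cannot change, and $x^t$ converges to it. □

**Remark 2.** The proof also covers any inner solver that reaches objective residual $\delta_t^2/2$ in (2) with $\sum_t\delta_t<\infty$, which is the criterion [13, (13)]. Indeed, strong convexity gives $e_t\le\delta_t$, and the second bound in (13) keeps $x^t$ and $z^t$ in the ball of radius $R+\sum_t\delta_t$. The rest of the argument is unchanged.

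## 4 Concluding Remarks

We have derived the overall convergence theorem of [13] from one energy inequality, an invariant ball, and a count of sign patterns. Any iteration counts with summable reciprocals are admissible, and the solver may change from one outer iteration to the next. The matrix structure plays no role, since $J$ can be any finite $1$-strongly convex function minimized at the origin.

The argument bypasses the $O(1/l^2)$ objective estimates of [13, Lemma 3] and does not reprove them. The statistical results of [13] are independent of the convergence theorem and are not treated here.

## A Appendix: Proof of Lemma 2

In both schemes, let $q_l$ be the argument of $\operatorname{proj}_B$, and put $\nu_{l+1}\triangleq q_l-y_{l+1}\in\mathcal N_B(y_{l+1})$. Take $a_l\triangleq1/\omega_l$ for (4), and $a_l$ as displayed for (5). Then (8) is the definition of the proximal step. It remains to check (7) and (9).

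*Scheme (4).* The product $\sigma_l\omega_l$ is constant and equal to $\kappa$. Hence $\sigma_l=\kappa a_l$, $\theta_l=a_l/a_{l+1}$ and $a_{l+1}^2=a_l^2+2\mu a_l$, which gives (9). Moreover, $a_l\hat u_l=a_lu_l+p_l$, which gives (7) with $\vartheta=0$.

*Scheme (5).* Set $\sigma_{-1}\triangleq0$. Then $\omega_l\sigma_l=\kappa a_l$ and $(1-\omega_l)\sigma_l=\sigma_{l-1}$. Therefore
$$\sigma_l=\sigma_{l-1}+\kappa a_l,\qquad\sigma_l\bar u_{l+1}=\sigma_{l-1}\bar u_l+\kappa a_lu_{l+1},$$
and summation gives the averaging formula in (9).

The third and fifth lines of (5) imply $\hat u_l=(1-\omega_l)\bar u_l+\omega_lu_l$. Thus
$$q_l=y_0+\kappa\sum_{j=0}^{l-1}a_j(Au_{j+1}+b)+\kappa a_l(Au_l+b).$$
With $q_{-1}\triangleq y_0$, it follows that $q_l-q_{l-1}=\kappa[a_l(Au_l+b)+Ap_l]$. Since $q_{l-1}=y_l+\nu_l$, this is (7) with $\vartheta=1$.

Finally, $\omega_{l+1}^2=(1-\omega_{l+1})\omega_l^2$, so $\sigma_l\omega_l^2=\sigma_0$ and $a_l=\mu/(2\omega_l)$. The same relation then becomes
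$$a_{l+1}^2-a_l^2=\frac\mu2a_{l+1}.$$
Hence $0<a_{l+1}-a_l\le\mu/2=a_0\le a_l$. Substituting $a_l\le a_{l+1}\le2a_l$ on the right-hand side gives the two inequalities in (9). □
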